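# Exact Quicklink Selection on Trees: The Cost of a Fork

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quicklinks are shortcuts into a website, each of which a user notices only with some probability. Chakrabarti, Kumar, and Punera gave an exact dynamic program for choosing $k$ of them when the browsing trails form a tree, and stated a polynomial running time for it. We ask how much such a program must remember about the links above a node.

Assume that a page has the same benefit on every trail through it, as it does when the benefit is the number of clicks saved. Consider a tree with $n$ nodes, depth $d$, and at most $h$ forks below the root on any trail. We find an optimal set with $O(k^2nd\,(2k^2d)^h)$ arithmetic operations. In particular, paths are solvable in polynomial time for arbitrary noticeabilities.

On unrestricted trees, with $k$ part of the input and probabilities written in binary, we show that the problem is NP-hard even for click benefits. The stated running time is therefore unattainable unless P = NP. For general rational benefits, an exponent linear in $h$ is necessary under the Exponential Time Hypothesis.

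**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Quicklinks, Trails, Noticeability, Simultaneous search

## 1. INTRODUCTION

A shortcut helps only the users who see it. In the model of Chakrabarti, Kumar, and Punera [4], a user takes the deepest quicklink on her trail that she notices. Every link above it serves as a fallback, so the value of a new link depends on all the links chosen above it.

Consider the trail `home`, `sports`, `football`, `scores`, and suppose each link is noticed with probability $1/2$. A link to `football` saves one click in expectation, and adding `scores` saves one more. If `sports` and `football` are both displayed, adding `scores` saves only $7/8$ of a click. The nearest link above `scores` is the same in both cases.

**What a subtree must know.** The tree algorithm of [4] accordingly passes the whole set of chosen ancestors to each subtree. Its running time is stated as $O(k^2nd)$. This bound is valid when every noticeability is 0 or 1, since a single ancestor then matters. In general, however, a node can receive $\sum_{j\le k}\binom dj$ different sets. They act on the subtree through just one number, the expected benefit so far, and one might hope to discard most of them. When is this possible?

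**Our contributions.** We show that the answer is governed by the number of forks on a trail. Throughout, the benefit of a page does not depend on the trail, $k$ is part of the input, and numbers are written in binary.

1. On a path, the optimal links move monotonically. As more traffic is captured further down, the $i$th link moves toward the root or stays put, for every $i$ (Theorem 8). Hence polynomially many sets suffice, and paths can be solved with $O(k^2n^2)$ operations (Theorem 10).
2. A tree with at most $h$ forks on each trail can be solved with $O(k^2nd\,(2k^2d)^h)$ operations (Theorem 11).
3. On general trees the problem is NP-hard, even for click benefits and maximum degree four (Theorem 3).
4. For rational benefits, the exponent cannot be reduced to $o(h)$ under the Exponential Time Hypothesis (ETH), even if there are only $h+2$ trails in all (Theorem 4).

The lower bounds concern exact optimization with a growing budget. For fixed $k$, the recurrence of [4] remains polynomial.

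**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 gives the algorithms, and Section 5 lists open questions.

## 2. RELATED WORK

Three lines of work are close to ours: placement problems on trees, simultaneous search, and hypervolume subset selection.

**Placement on trees.** When every link is noticed, the problem is that of placing proxies or en-route caches for a single server, which has polynomial dynamic programs [9, 10]. Stochastic problems on trees have been approximated by rounding the state of a dynamic program [13]. Hosteins and Scatamacchia [6] prove that a critical node problem with unreliable deletions is NP-hard on trees, by encoding a knapsack in the deletion costs.

Our links all have the same cost, so hardness has to come from their interaction. We use two familiar devices: a convex penalty to test an equation, and a grouping of the input to bound an exponent from below, as in the $k$-SUM bound of Pătraşcu and Williams [11].

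**Simultaneous search.** A student applies to $k$ colleges and attends the best one that admits her. Chade and Smith [3] show that the greedy algorithm is optimal when admissions are independent. This is quicklink selection with a single trail. Ali and Shorrer [1] give a polynomial algorithm when a common score decides all admissions. This is quicklink selection on a path with all noticeabilities equal to 1. Comparative statics for that model, including the effect of an outside option, appear in [1, 12] and are the closest precedents for Theorem 8. Our Lemma 7 extends an elimination step that Kapur and Hong [8, Lemma 2] use for independent admissions.

A general path has both the common score and the independent randomness. We know of no earlier exact polynomial algorithm for this combination.

**Hypervolume subset selection.** Choosing $k$ boxes anchored at the origin to maximize the volume of their union is polynomial in the plane and NP-hard in three dimensions; see [2]. Our path algorithm extends the planar result, for mutually non-dominated boxes, to boxes that fail independently with arbitrary probabilities.

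## 3. FORMULATION

### 3.1 Background

Fix a tree with root $r$, $n$ nodes, and depth $d$. A *trail* is a downward path starting at $r$. Let $w(u)$ be the number of trails that end at $u$, and let $W(u)$ be the number that contain $u$. Our algorithms also allow nonnegative rational weights $w$. A *fork* is a node other than $r$ with at least two children, and $h$ is the largest number of forks on a root-to-leaf path.

Each node has a *noticeability* $\alpha(u)\in[0,1]$ and a *benefit* $b(u)$. We have $b(r)=0$, and $b$ increases strictly down the tree. Both benefits suggested in [4], the clicks and the expected time needed to reach $u$, have this form. By *click benefits* we mean that $b(u)$ is the depth of $u$.

**The objective.** For a set $Q$ of links, let $x_Q(u)$ be the expected benefit to a trail ending at $u$. Thus $x_Q(r)=0$, and if $u$ has parent $u^-$, then
$$x_Q(u)=x_Q(u^-)+\mathbf 1[u\in Q]\,\alpha(u)\big(b(u)-x_Q(u^-)\big).$$
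The total benefit is
$$B(Q)=\sum_u w(u)\,x_Q(u)=\sum_{u\in Q}\alpha(u)W(u)\big(b(u)-x_Q(u^-)\big).\tag{1}$$

**Problem 1 (Quicklink selection on trees).** *Given $k\ge1$, find a set $Q$ of at most $k$ non-root nodes that maximizes $B(Q)$.*

### 3.2 Hardness

Both reductions replace the budget by a price per link.

**Observation 2.** *Let $\Phi(Q)=\lambda|Q|-B(Q)+c$, where $\lambda>0$. If some set of size $k$ has $\Phi\le\Phi_0$, then the optimum of Problem 1 is at least $\lambda k+c-\Phi_0$. If every set has $\Phi\ge\Phi_0+\varepsilon$, then the optimum is at most $\lambda k+c-\Phi_0-\varepsilon$.*

In both reductions, $\log(1/\varepsilon)$ is polynomial in the size of the construction. Changing each noticeability and benefit by at most $\xi$ changes $B$ by at most $W(r)(1+n\max b)\,\xi$. We may therefore describe the instances using logarithms and exponentials, and round to polynomially many bits afterward. We may also use weakly increasing benefits, and then add a tiny multiple of the depth.

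We will use the convex function
$$\gamma(\xi)=e^{-\xi}-1+\xi\ \ge 0.$$
For $|\xi|\le1$ it satisfies $\xi^2/3\le\gamma(\xi)\le\xi^2$, and for $|\xi|\ge1/2$ it exceeds $1/10$.

**Theorem 3.** *Problem 1 is NP-hard for click benefits, even if the tree has maximum degree four and at most 100 trails end at each node.*

**Proof.** We are given positive integers $a_1,\dots,a_m$ with sum $A$, where $m$ and $A$ are even. It is NP-complete to decide whether some $m/2$ of them sum to $A/2$ [5, SP12]. Let $\eta=1/(CA)$ for a large absolute constant $C$.

*The tree.* Place $m$ gadgets along a path from the root. A gadget has three consecutive path nodes $u_1,u_2,u_3$. Two side paths, with three and four edges, lead from $u_2$ to leaves $u_4$ and $u_5$ respectively. Twelve trails end at $u_3$, and six end at each of $u_4,u_5$. Node $u_j$ has noticeability $1-q_j$, where the $q_j$ depend on the gadget and are chosen below.

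In every gadget but the last, the child of $u_3$ is a *separator*. It has noticeability $1-\eta$, and 100 trails end there. Each $u_1$ lies ten edges below the preceding separator, or below the root for the first gadget. All other nodes have noticeability 0.

Let $\rho(u)=b(u)-x_Q(u)$. This quantity grows by 1 along an edge, and is then multiplied by $1-\alpha(u)$ if $u\in Q$. We apply Observation 2 to
$$\Phi(Q)=49|Q|+\sum_u w(u)\rho(u).$$
A minimizer of $\Phi$ contains no node of noticeability 0. It contains every separator, because adding one saves at least $100(1-\eta)>49$. From now on we consider only sets with these two properties.

*Two states.* Fix the links outside one gadget. Up to an additive constant, $\Phi$ equals the local cost
$$49\,|Q\cap\{u_1,\dots,u_5\}|+6\rho(u_4)+6\rho(u_5)+Z\rho(u_3).$$
Here $Z$ is the coefficient of $\rho(u_3)$ in the cost of $u_3$ and its descendants. Let $R=\rho(u_1^-)+1$. Indexing by gadgets, we have $R_1=10$, $Z_m=12$, and
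$$0\le R_{g+1}-10\le\eta(R_g+3),\qquad 0\le Z_{g-1}-12\le\eta(112+Z_g).$$
So $(R,Z)$ is always within $O(\eta)$ of $(10,12)$.

Consider the base point $R=10$, $Z=12$, $(q_1,\dots,q_5)=(\frac12,\frac12,\frac13,\frac16,\frac16)$. Once the choices at $u_1,u_2$ are fixed, the other three links have independent effects, and each costs 49.

| Links among $u_1,u_2$ | $\rho(u_2)$ | Cost with no further link | Savings from $u_3,u_4,u_5$ | Best cost |
|---|---|---|---|---|
| both | 3 | 224 | 32, 30, 35 | 224 |
| $u_2$ | 5.5 | 235 | 52, 42.5, 47.5 | 232 |
| $u_1$ | 6 | 247 | 56, 45, 50 | 239 |
| neither | 11 | 318 | 96, 70, 75 | 224 |

Call $\{u_1,u_2\}$ *state 0* and $\{u_3,u_4,u_5\}$ *state 1*. Both cost 224, and the other thirty choices cost at least 232. By continuity, the best choice is one of the two states throughout a fixed neighborhood of the base point.

*The noticeabilities.* Put
$$\theta_g=\ln\tfrac43+\eta a_g,\qquad \Lambda=\tfrac12\sum_g\theta_g,\qquad \mu=\eta^{m+1}4^{-m}e^{\Lambda}.$$
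Define reference values $Z_m^*=12-\eta$, $Z^*_{g-1}=12+\eta(103+Z_g^*/4)$, and $R_1^*=10-\eta$. For $g=1,\dots,m$ in turn, set $\Delta_g=(e^{\theta_g}-1)/4$ and define the parameters of gadget $g$ by
$$q_3=e^{\theta_g}/4,\qquad q_2=2q_3-1+\Delta_gR_g^*,\qquad q_1=1/(4q_2),$$
$$6q_4+6q_5=3-\Delta_gZ_g^*,\qquad 24q_4+30q_5=12q_2-7+\Delta_gR_g^*Z_g^*-\mu\theta_g.$$
Then set $R^*_{g+1}=10+\eta(R_g^*/4+q_2+2)$.

By induction, the reference values are within $O(\eta)$ of $(10,12)$, and the $q_j$ are within $O(1/C)$ of the base point. The implied constants are absolute. So for large $C$ the $q_j$ lie in $(0,1)$, and a minimizer of $\Phi$ puts every gadget in one of the two states.

The local costs of the two states are
$$F_0=140+3R+12q_2+Z(R/4+q_2+1),$$
$$F_1=147+6q_4(R+4)+6q_5(R+5)+Zq_3(R+2).$$
Comparing coefficients gives
$$F_1-F_0=\Delta_g(R-R_g^*)(Z-Z_g^*)-\mu\theta_g.\tag{2}$$
In particular, the two states give the same value of $\rho(u_3)$ when $R=R_g^*$. As a function of $R$, this value has slope $1/4$ in state 0 and slope $e^{\theta_g}/4$ in state 1.

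*The total cost.* Start with all gadgets in state 0, and switch those in a set $I$ from the top down. Suppose that when gadget $g$ is switched, the $\theta$-values of the gadgets already switched sum to $L'$. At that moment,
$$R_g-R_g^*=\eta(\eta/4)^{g-1}e^{L'},\qquad Z_g-Z_g^*=\eta(\eta/4)^{m-g}.$$
By (2), the switch changes $\Phi$ by $\mu e^{-\Lambda}(e^{L'+\theta_g}-e^{L'})-\mu\theta_g$. These changes telescope. With $L=\sum_{g\in I}\theta_g$, we obtain
$$\Phi=\Phi^*+\mu\,\gamma(\Lambda-L),$$
where $\Phi^*$ is independent of $I$ and can be computed from the case $I=\emptyset$. Finally,
$$L-\Lambda=(|I|-m/2)\ln\tfrac43+\eta\Big(\sum_{g\in I}a_g-A/2\Big).$$
This is zero if $I$ solves the partition instance, and has absolute value at least $\eta$ otherwise. In a yes-instance, a set of size $k=m-1+5m/2$ attains $\Phi^*$. In a no-instance, every set has $\Phi\ge\Phi^*+\mu\eta^2/3$. □

Each fork above encodes one bit. With general benefits, two forks can encode a choice from a long list.

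**Theorem 4.** *Assume ETH. For no function $F$ can Problem 1 with rational benefits be solved in time $F(h)\,|\mathcal I|^{o(h)}$, where $|\mathcal I|$ is the input length. This holds even for instances with only $h+2$ trails.*

**Proof.** By the sparsification lemma [7] and the textbook reduction from 3-SAT, ETH gives a constant $c>0$ such that Subset Sum with $\nu$ positive integers of $O(\nu)$ bits has no $O(2^{c\nu})$ algorithm. Take such an instance, with total $A$ and target $0\le\tau\le A$.

*Lists.* Fix $t$. Pad with zeros and split the numbers into $t$ groups of size $\lceil\nu/t\rceil$. List the subset sums of group $i$ as $A_i(0)=0,A_i(1),\dots,A_i(M)$, where $M=2^{\lceil\nu/t\rceil}-1$. Put
$$H=A+1,\qquad K=30tHM^2,\qquad G_i(s)=A_i(s)-Hs^2.$$
The increments $G_i(s)-G_i(s-1)$ decrease with $s$ and have absolute value less than $2HM$. Hence $G_i(s)$ is the largest sum of $s$ of these increments.

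We build one instance for each pair of integers $0\le\sigma_1\le tM$ and $0\le\sigma_2\le tM^2$. It will test whether the integer
$$D(s_1,\dots,s_t)=\Big(\sum_iA_i(s_i)-\tau\Big)-H\Big(\sum_is_i^2-\sigma_2\Big)-K\Big(\sum_is_i-\sigma_1\Big)$$
vanishes somewhere on $\{0,\dots,M\}^t$. By the choice of $H$ and $K$, it vanishes only when all three brackets do. These tests therefore decide Subset Sum. Set
$$\delta=K^{-9}3^{-tM},\qquad \Lambda=tM+\delta(\tau-H\sigma_2-K\sigma_1-KMt^2),\qquad\mu=e^{-\Lambda}<\tfrac12 .$$

*The spine.* Below the root is a path of $2t$ blocks, each with $M$ nodes of benefit 1. One trail ends at its last node. The nodes of block $2i-1$ are labeled with the increments of $G_i$, and the nodes of even blocks are labeled 0. A node $u$ in block $g$ with label $z(u)$ has noticeability $1-e^{-\theta(u)}$, where
$$\theta(u)=\frac{1+\delta z(u)}{1+\delta K(2t+1-g)}.$$
Given $Q$, let $N_g$ be the number of links in the first $g$ blocks, and let $L_g$ be the sum of their $\theta$-values. Let $E$ be the sum of the labels of all spine links. Then
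$$L_{2t}+\delta K\sum_gL_g=N_{2t}+\delta E,\qquad |L_g-N_g|\le K^3\delta.\tag{3}$$

*The teeth.* A path, called a *tooth*, hangs from the last node of each block, and one trail ends at its leaf. This makes $2t+1$ trails and $2t-1$ forks.

Tooth $2i-1$ has a node for each index $j=(i-1)M+s$ with $0\le s\le M$, and we put $\pi_{2i-1}(j)=G_i(s)$. Tooth $2i$ has a single node, with index $j=iM$ and $\pi_{2i}(j)=0$. Node $j$ of tooth $g$ has noticeability $1-q$ and benefit $\beta$, where
$$q=\mu\delta Ke^{j},\qquad (1-q)\beta+q=2-\mu\delta\big(\pi_g(j)-K-Kj\big).$$
The nodes of a tooth are ordered by benefit. If $j$ is the only link in tooth $g$, then the trail of that tooth receives
$$(1-q)\beta+q(1-e^{-L_g})=2-\mu\delta\big(K\gamma(L_g-j)-KL_g+\pi_g(j)\big).\tag{4}$$

By the choice of $\delta$, both $\beta$ and (4) are within $\mu/10$ of 2. With no link in the tooth, its trail receives at most 1. So a minimizer of $\Phi=\mu|Q|-B(Q)$ has exactly one link $j_g$ in each tooth $g$. The spine trail receives $1-e^{-L_{2t}}$. For sets with one link per tooth, (3) and (4) therefore give
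$$\frac{\Phi-\Phi^*}{\mu}=\gamma(L_{2t}-\Lambda)+\delta\Big[K\sum_g\gamma(L_g-j_g)+\sum_g\pi_g(j_g)-E\Big],\tag{5}$$
where $\Phi^*=\mu(2t+1+\Lambda)-4t-1$.

*The gap.* Both $\sum_g\pi_g(j_g)$ and $E$ are sums of subsets of the labels, so they differ by at most $2tHM^2$. If some $N_g\ne j_g$, then $|L_g-j_g|\ge1/2$, and the bracket in (5) is at least $K/10-2tHM^2\ge1$.

Otherwise, blocks $2i-1$ and $2i$ contain $s_i$ and $M-s_i$ links, where $s_i=j_{2i-1}-(i-1)M$. In this case
$$\sum_g\pi_g(j_g)-E=\sum_iG_i(s_i)-E$$
is a nonnegative integer. Call $Q$ *regular* if it falls in this case and this integer is zero. For every irregular set, (5) is at least $\delta$. Every vector $(s_i)$ arises from a regular set, and all regular sets have size $k=tM+2t$.

For a regular set, the second term of (5) is at most $2tK^7\delta^3\le\delta^2/100$. Also, $\theta(u)$ differs from $1+\delta z(u)-\delta K(2t+1-g)$ by at most $6t^2K^2\delta^2$. Summing over the $tM$ spine links, and using $\sum_{i=1}^t(2t+1-2i)=t^2$, we get
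$$|L_{2t}-\Lambda-\delta D|\le\delta/100.$$
Thus (5) is at most $\delta^2/10$ when $D=0$, and at least $3\delta^2/10$ when $D\ne0$. Observation 2 completes the test.

The number of instances, their length, and the time to build them are all $(tM\nu)^{O(1)}$, with an absolute exponent. The supposed algorithm would solve Subset Sum in time $2^{(o(t)+O(1))\nu/t}\,\nu^{O(t)}$, up to a factor depending only on $t$. For a large constant $t$, this contradicts ETH. □

## 4. ALGORITHMS

We count arithmetic operations, all of which act on rationals of polynomial length.

We may assume that $w(u)>0$ and $0<\alpha(u)<1$ for every $u$. Indeed, all values of $B$ are integer multiples of $1/D$, where $D$ is now the product of the input denominators. A perturbation of polynomial bit length enforces the assumptions and changes each value by less than $1/(2D)$. An optimum of the perturbed instance is then optimal for the original one.

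### 4.1 An algorithm for paths

Consider nodes $1,\dots,\ell$ with
$$0<b_1<\dots<b_\ell,\qquad W_1>\dots>W_\ell>0,\qquad 0<\alpha_s<1.$$
We introduce a parameter $y\in[0,W_\ell)$, which will stand for the traffic captured by links below the path. Define the strictly increasing maps
$$\phi_s(x)=x+\alpha_s(b_s-x),\qquad \psi_s(y)=y+\alpha_s(W_s-y).$$

Let $\sigma=(s_1,\dots,s_m)$ be a sequence of distinct nodes, *in any order*. Set $x_0=0$ and $x_i=\phi_{s_i}(x_{i-1})$. Set $y_m=y$ and $y_{i-1}=\psi_{s_i}(y_i)$. Define
$$f_y(\sigma)=\sum_{i=1}^m(x_i-x_{i-1})(W_{s_i}-y),\qquad X(\sigma)=x_m.$$
We identify a set with its increasing sequence. Then $f_0(S)=B(S)$ by (1), and $f_y(S)=f_0(S)-yX(S)$.

The first lemma will let us exchange links without keeping them sorted.

**Lemma 5.** *Let each $s\in S$ be noticed independently with probability $\alpha_s$. Then $f_y(S)$ is the expected area of the union of the noticed rectangles $[0,b_s]\times[y,W_s]$. Every ordering $\sigma$ of $S$ satisfies $f_y(\sigma)\le f_y(S)$.*

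**Proof.** The number $x_i$ is the expected benefit of the last noticed node among $s_1,\dots,s_i$, counting 0 if there is none. Hence
$$f_y(\sigma)=\mathbb E\sum_j(b_{u_j}-b_{u_{j-1}})(W_{u_j}-y),$$
where $u_1,u_2,\dots$ is the noticed subsequence and $b_{u_0}=0$.

Let $H(\xi)$ be the height of the union at abscissa $\xi$. It is nonnegative and nonincreasing, and $H(b_{u_j})=W_{u_j}-y$. So the $j$th term is at most the oriented integral $\int_{b_{u_{j-1}}}^{b_{u_j}}H$, whichever endpoint is larger. These integrals telescope to at most the area. Equality holds for the increasing order. □

**Lemma 6.** *Let $U_i=\sum_{j\le i}(x_j-x_{j-1})W_{s_j}$ and $V_i=\sum_{j>i}(y_{j-1}-y_j)b_{s_j}$. Then*
$$f_y(\sigma)=U_i+V_i-x_iy_i\qquad(0\le i\le m),\tag{6}$$
$$f_y(\sigma)=U_{i-1}+V_i-x_{i-1}y_i+\alpha_{s_i}(b_{s_i}-x_{i-1})(W_{s_i}-y_i)\qquad(1\le i\le m).\tag{7}$$

**Proof.** For $i=m$, (6) is the definition. The right sides of (6) for $i$ and $i-1$ differ by
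$$(x_i-x_{i-1})(W_{s_i}-y_i)-(y_{i-1}-y_i)(b_{s_i}-x_{i-1})=0.$$
Substituting $x_i=\phi_{s_i}(x_{i-1})$ in (6) gives (7). □

Note that $U_i$ and $x_i$ depend only on the first $i$ entries, while $V_i$ and $y_i$ depend only on $y$ and the remaining entries. Next we show that committing to a link leaves an instance of the same kind.

**Lemma 7.** *Fix a node $c$ and let $q=1-\alpha_c$. Delete $c$, keep the other noticeabilities, and put*
$$(\tilde b_s,\tilde W_s)=\begin{cases}\big(qb_s,\ W_c+(W_s-W_c)/q\big)&s<c,\\ \big(b_s-\alpha_cb_c,\ W_s\big)&s>c.\end{cases}$$
*The new data satisfy the same strict inequalities, and $\tilde W_s\ge W_\ell$. For $c\notin S$ and $0\le y<W_\ell$,*
$$f_y(S\cup\{c\})=f_y(\{c\})+\tilde f_y(S).$$

**Proof.** The inequalities are immediate. By Lemma 5, $f_y(S\cup\{c\})-f_y(\{c\})$ is the expected weighted area covered by $S$, with weight $q$ inside the rectangle of $c$ and weight 1 outside it.

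Shrink the horizontal interval $[0,b_c]$ by the factor $q$, and stretch the vertical interval $[W_c,\infty)$ by the factor $1/q$. This map sends the old rectangles to the new ones. Its Jacobian equals the weight, except in the quadrant above and to the right of $(b_c,W_c)$. No rectangle enters that quadrant. □

We can now prove the main structural result.

**Theorem 8 (Monotonicity).** *Let $0\le y'<y<W_\ell$. Among the sets of size $m$, let $S=(s_1<\dots<s_m)$ maximize $f_y$, and let $S'=(s'_1<\dots<s'_m)$ maximize $f_{y'}$. Then $s_i\le s'_i$ for every $i$.*

**Proof.** The conclusion says that every prefix of the path contains at least as many nodes of $S$ as of $S'$. Deleting a common node does not affect this statement. By Lemma 7, we may therefore assume that $S$ and $S'$ are disjoint.

Any sequence that takes its $i$th entry from $\{s_i,s'_i\}$ now has distinct entries. By Lemma 5, no such sequence beats $S$ under $f_y$, or beats $S'$ under $f_{y'}$.

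Write $x_i,y_i$ for the quantities associated with $(S,y)$, and $x'_i,y'_i$ for those associated with $(S',y')$. We show that
$$y_i>y'_i\quad\Longrightarrow\quad s_i<s'_i\ \text{ and }\ y_{i-1}>y'_{i-1}.$$
Since $y_m>y'_m$, the theorem follows by downward induction.

Assume $y_i>y'_i$, and put $s=s_i$ and $t=s'_i$. Both sequences are increasing, so $x_{i-1}<b_s$, $y_i<W_s$, $x'_{i-1}<b_t$, and $y'_i<W_t$.

First exchange the first $i$ entries of the two sequences. By (6), the sum of their values falls by $(x'_i-x_i)(y_i-y'_i)$. This must be nonnegative, so
$$x_i\le x'_i.\tag{8}$$
Next exchange only the $i$th entries. By (7),
$$\alpha_s(b_s-x_{i-1})(W_s-y_i)\ge\alpha_t(b_t-x_{i-1})(W_t-y_i),\tag{9}$$
$$\alpha_t(b_t-x'_{i-1})(W_t-y'_i)\ge\alpha_s(b_s-x'_{i-1})(W_s-y'_i).\tag{10}$$

Suppose that $s>t$. Then $0<W_s-y_i<W_t-y_i$, so (9) gives $\alpha_s(b_s-x_{i-1})>\alpha_t(b_t-x_{i-1})$. Together with (8), this yields
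$$\phi_t(x_{i-1})<\phi_s(x_{i-1})=x_i\le x'_i=\phi_t(x'_{i-1}),$$
and hence $x_{i-1}<x'_{i-1}<b_t$. On the region $\xi<b_t$, $\zeta<W_s$, the function
$$G(\xi,\zeta)=\frac{b_s-\xi}{b_t-\xi}\cdot\frac{W_s-\zeta}{W_t-\zeta}$$
is strictly increasing in $\xi$ and strictly decreasing in $\zeta$. Thus $G(x_{i-1},y_i)<G(x'_{i-1},y'_i)$. But (9) and (10) say that
$$G(x_{i-1},y_i)\ge\alpha_t/\alpha_s\ge G(x'_{i-1},y'_i),$$
a contradiction.

So $s<t$. Now $0<b_s-x_{i-1}<b_t-x_{i-1}$, and (9) gives $\alpha_s(W_s-y_i)>\alpha_t(W_t-y_i)$. Therefore
$$y_{i-1}=\psi_s(y_i)>\psi_t(y_i)>\psi_t(y'_i)=y'_{i-1}.\qquad\square$$

For $0\le y<W_j$, define
$$E_{j,m}(y)=\max\{f_y(S):S\subseteq\{1,\dots,j\},\ |S|=m\}.$$
This is the upper envelope of $\binom jm$ lines, but few of them appear on it.

**Lemma 9.** *For $0\le m\le j$, the function $E_{j,m}$ has at most $m(j-m)+1$ linear pieces.*

**Proof.** Choose a maximizing set at an interior point of each maximal piece. These sets have different slopes, so they are distinct. By Theorem 8, applied to the first $j$ nodes, they are ordered coordinatewise. Their element sums are therefore distinct. The element sum of an $m$-subset of $\{1,\dots,j\}$ takes only $m(j-m)+1$ values. □

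Distinguishing whether $j\in S$, and using (6) with $i=m-1$, we obtain
$$E_{j,m}(y)=\max\big\{E_{j-1,m}(y),\ \alpha_jb_j(W_j-y)+E_{j-1,m-1}(\psi_j(y))\big\}.\tag{11}$$
The base cases are $E_{j,0}=0$, and $E_{j,m}=-\infty$ for $m>j$. Since $\psi_j$ maps $[0,W_j)$ into itself, the arguments on the right are in range.

```
Algorithm QL-Path
  For j = 1, ..., l and m = 1, ..., min(j, k):
    Form the two functions on the right side of (11).
    Merge their sorted lists of pieces to obtain E[j,m].
    Keep a back pointer from each piece to its source.
  Return the sets that give the pieces of E[l,m],
    for m = 0, ..., min(l, k).
```

There are $O(k\ell)$ merges, and by Lemma 9 each takes $O(k\ell)$ operations. Every stored line is $f_y(S)$ for some set $S$, and every breakpoint is an intersection of two such lines, so all numbers have polynomial length. We have proved the following.

**Theorem 10.** *With $O(k^2\ell^2)$ operations,* QL-Path *produces a list of at most $2k^2\ell$ sets. For every $m\le\min(k,\ell)$ and every $y\in[0,W_\ell)$, the list contains a maximizer of $f_y$ among the sets of size $m$. Taking $y=0$ solves Problem 1 on a path.*

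This also solves the two problems described in Section 2.

- By Lemma 5, it maximizes the expected hypervolume of $k$ independently failing points, chosen from a non-dominated set in the plane.
- Suppose a student clears the score cutoff of college $i$ with probability $W_i$, and better colleges have higher cutoffs. If she clears it, she is admitted independently with probability $\alpha_i$. With utilities $b_i$, her expected utility from a portfolio $S$ is $f_0(S)$.

### 4.2 An algorithm for trees

Delete the root and the edges leading from forks to their children. The remaining components are paths, which we call *segments*. The links above a segment $\Sigma$ affect it only through the *entry value* $x$, the value of $x_Q$ at the parent of its first node.

Run QL-Path on $\Sigma$ with benefits $b(u)-x>0$ and traffic $W(u)$, and call the resulting list $\mathcal L(\Sigma,x)$. A set $S\subseteq\Sigma$ contributes $f_0(S)$ to the second sum in (1). It passes the entry value $x+X(S)$ to each child segment.

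**The list suffices.** Fix all links outside $\Sigma$. The contribution to (1) of the links below $\Sigma$ is affine in $x+X(S)$. Its slope is $-y$, where
$$y=\sum_{u\in Q\text{ below }\Sigma}W(u)\,\alpha(u)\prod_{\substack{v\in Q\text{ below }\Sigma\\ v\text{ a proper ancestor of }u}}(1-\alpha(v)).$$
This is the expected weight of the trails that have a noticed link below $\Sigma$. If $\ell$ is the last node of $\Sigma$, it follows that $0\le y\le W(\ell)-w(\ell)<W(\ell)$.

As a function of $S$, the objective is thus a constant plus $f_y(S)$. By Theorem 10, we can replace $S$ without loss by a member of $\mathcal L(\Sigma,x)$ of the same size.

**The recurrence.** Let $C(\Sigma,x,\kappa)$ be the largest contribution of at most $\kappa$ links in or below $\Sigma$, given entry value $x$. If the child segments are $\Sigma_1,\Sigma_2,\dots$, the argument above shows that
$$C(\Sigma,x,\kappa)=\max_{\substack{S\in\mathcal L(\Sigma,x)\\ |S|+\sum_i\kappa_i\le\kappa}}\Big\{f_0(S)+\sum_iC\big(\Sigma_i,\ x+X(S),\ \kappa_i\big)\Big\}.$$
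Algorithm QL-Fork generates the entry values from the top down, starting from $x=0$. It then evaluates the recurrence from the bottom up, and finally divides the budget $k$ among the segments below the root. For a fixed $S$, the usual knapsack table divides all budgets $\kappa\le k$ using $O(k^2)$ operations per child.

**Theorem 11.** QL-Fork *solves Problem 1 with $O(k^2nd\,(2k^2d)^h)$ operations.*

**Proof.** Correctness follows from the recurrence. Each list has at most $N=2k^2d$ members, so a segment with $j$ forks above it receives at most $N^j$ entry values. Building all the lists therefore costs
$$O\Big(N^h\sum_\Sigma k^2|\Sigma|^2\Big)=O(N^hk^2nd).$$
A segment with children ends in a fork, so it has at most $h-1$ forks above it. It gives rise to at most $N^h$ pairs $(x,S)$, and all the knapsack tables together cost $O(N^hk^2n)$. Every entry value equals $x_Q(u)$ for some $Q$ and $u$, so it has polynomial length. □

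In particular, the bound $O(k^2nd)$ stated in [4] can be achieved for arbitrary noticeabilities when the tree branches only at its root.

## 5. CONCLUSIONS AND FUTURE WORK

When benefits do not depend on the trail, a path without forks needs to pass only polynomially many alternatives to the subtree below it, however long the path is. Each fork can multiply the work by a polynomial factor. For rational benefits and under ETH, the resulting exponent $O(h)$ is optimal up to a constant factor.

The gaps in our reductions are exponentially small, and the hardness does not extend to approximation. Rounding $x_Q$ down to a power of $1+\varepsilon/k$ after each link, in the style of [13], leaves polynomially many states and loses a factor of at most $e^{\varepsilon}$.

Three questions about exact selection remain open. Is the problem on trees solvable in time $F(k)\,|\mathcal I|^{O(1)}$? Is it polynomial when all pages have the same noticeability? Does the lower bound of Theorem 4 hold for click benefits?
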